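# RANDOM INPUTS ARE THE HARDEST TO STORE: A COVER THEOREM FOR LINEAR ASSOCIATIVE MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharp results on factual recall assume that the input embeddings are independent Gaussian vectors. The representations that a layer receives inside a network may instead be clustered, nearly duplicated, or confined to a low-dimensional manifold. We prove that such structure cannot lower the storage capacity. Take *any* $p$ inputs in general position in $\mathbb R^d$, and $p$ shared Gaussian outputs in $\mathbb R^m$. If $dm\ge(2+\varepsilon)p\log p$, and $d$ diverges while remaining polynomially smaller than $p$, then with high probability one linear map retrieves every association. The inputs need not be random, incoherent, separated or well conditioned. For $m=d$ the constant is optimal, because Gaussian inputs attain it, and no input set in general position gains more than a factor of two. The guarantee extends to the last layer of deep networks and, with output biases, to arbitrary output embeddings in general position. The proof decouples the constraints along the outputs, using a polyhedron all of whose facets have large Gaussian area, and then stores half a nat of information in each weight.

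## 1 INTRODUCTION

Language models keep many facts in their weights, and linear associative memories are the simplest model of this ability (Cabannes et al., 2023). A matrix $W$ must send each of $p$ input embeddings to a vector that scores the correct output above all the others. With Gaussian inputs and outputs in $\mathbb R^d$, Nichani et al. (2024) showed that $d^2\gtrsim p\,\mathrm{polylog}(p)$ weights suffice.

Giorlandino et al. (2026a) introduced a decoupled model and used the replica method to predict a threshold at $\alpha_c=1/2$ for the load $\alpha=p\log p/d^2$. They named structured embeddings and multi-layer models as the next problems. Barnfield et al. (2026) have since proved $\alpha_c=1/2$ for the original Gaussian model. Giorlandino et al. (2026b) proved the decoupled threshold, also under rank constraints, and Lee et al. (2026) determined how many facts can be recalled above capacity. These sharp results concern random, unstructured embeddings. Garcia et al. (2026) construct memories for arbitrary embeddings, with guarantees that carry penalty factors depending on the geometry.

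For the perceptron, the question of structure was settled by Cover (1965). Every set of inputs in general position has capacity two patterns per weight, so the Gaussian calculation is a theorem about all such inputs. Cover's proof counts the regions of a hyperplane arrangement, and it does not apply when each pattern must beat $p-1$ shared competitors.

In this work, we prove that the Gaussian capacity of associative memory is guaranteed under Cover's hypothesis alone. In the square model, every input set in general position can be stored at every load $\alpha<1/2$. Gaussian inputs are therefore a worst case.

The main difficulty is that general position is purely qualitative. Inputs may form nested clusters at arbitrarily small scales, and a Hebbian matrix cannot tell the members of a cluster apart. Separating them uses capacity, possibly in only a few directions of input space. We show that the total cost is never more than $(1+o(1))\log p$ nats per fact, and that a change of coordinates prevents it from overloading any direction that is needed.

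## 2 STORING ASSOCIATIONS WITH ARBITRARY INPUTS: THE ORIGINAL PROBLEM AND A DECOUPLING BY OUTPUTS

**Original Problem.** Let $e_1,\dots,e_p\in\mathbb R^d$ be fixed. They are in *general position* if every $d$ of them are linearly independent. Let $u_1,\dots,u_p$ be independent $\mathcal N(0,I_m)$ vectors. We seek $W\in\mathbb R^{m\times d}$ with
$$(\mathrm{OP}):\qquad u_l^\top We_l>u_j^\top We_l\quad\text{for all }j\ne l.\tag{1}$$
Feasibility is unchanged if each $e_l$ is replaced by the unit vector $v_l=Ae_l/|Ae_l|$, with $A$ invertible.

**Decoupling by Outputs.** Giorlandino et al. (2026a) make the constraints independent by resampling the competitors of each input. We obtain independence within the original model, by fixing the winning scores in advance. For $t\in\mathbb R^p$, define a polyhedron and its facets:
$$B_t=\{x:\langle x,v_l\rangle\le t_l\ \text{for all }l\},\qquad F_j=\{x\in B_t:\langle x,v_j\rangle=t_j\}.$$
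Up to ties, (1) holds for the inputs $v_l$ as soon as
$$W^\top u_j\in F_j\quad\text{for every }j.\tag{2}$$
Each constraint in (2) involves a single output, so these constraints are independent.

## 3 STORAGE CAPACITY FOR INPUTS IN GENERAL POSITION

### 3.1 The capacity threshold

Our main result is the following.

**Theorem 1 (Storage for all inputs in general position).** *Fix $\varepsilon,c>0$. Let $d\to\infty$, with $d\le p^{1-c}$ and*
$$dm\ge(2+\varepsilon)\,p\log p.$$
*Then (OP) is feasible with probability tending to one, uniformly over all inputs in general position.*

Write $\mathsf P(e)$ for the probability that (OP) is feasible with inputs $e=(e_1,\dots,e_p)$.

**Corollary 1 (Sharp worst-case capacity).** *Let $m=d\to\infty$ and $p\log p/d^2\to\alpha\in(0,\infty)$. With $e$ ranging over inputs in general position,*
$$\inf_e\mathsf P(e)\longrightarrow\begin{cases}1,&\alpha<1/2,\\0,&\alpha>1/2,\end{cases}\qquad\text{and}\qquad\sup_e\mathsf P(e)\longrightarrow0\quad\text{if }\alpha>1.$$

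The case $\alpha<1/2$ is Theorem 1. For $\alpha>1/2$, Theorem 1(ii) of Barnfield et al. (2026) states that (OP) with independent Gaussian inputs is infeasible with high probability, and such inputs are almost surely in general position. The last assertion is proved in section E.

General position cannot be dropped. Section E shows that additive subject–relation inputs allow only $(4+o(1))m$ facts, even when they span $\mathbb R^d$ and are pairwise non-parallel.

### 3.2 Deep features and structured outputs

**Corollary 2.** *Let $p,d,m$ be as in Theorem 1.*

*(i) Let $\psi:\mathbb R^q\to\mathbb R^d$ be real analytic, with linearly independent coordinate functions. Let $x_1,\dots,x_p$ be independent, each with a density, and independent of the outputs. With high probability, some network $x\mapsto W\psi(x)$ retrieves $u_l$ from $x_l$ for every $l$.*

*(ii) Take the Gaussian vectors $u_j$ as inputs, and any vectors $e_l$ in general position as outputs. With high probability, a linear layer with output biases retrieves $e_j$ from $u_j$ for every $j$.*

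*Proof.* (i) The determinant of $\psi(x_1),\dots,\psi(x_d)$ is a nonzero analytic function, so the features are almost surely in general position. (ii) Take $W$ satisfying (1), and give output $l$ the bias $-u_l^\top We_l$. On input $u_j$, output $j$ scores zero and all other outputs score below zero. ∎

In (i), $\psi$ may be a frozen network of any depth with analytic activations. Neither its conditioning nor the input dimension $q$ enters the bound.

### 3.3 Insights into the derivation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\omega_j$ be the Gaussian area of $F_j$, that is, the integral of the Gaussian density over this facet. We regard $\log(1/\omega_j)$ as the information needed to store fact $j$.

**Lemma 1 (Every facet can be made large).** *For large $p$ and pairwise non-parallel unit vectors $v_1,\dots,v_p$, there is a choice $t=t(v)$, continuous in $v$, such that*
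$$\gamma(B_t)\ge e^{-4},\qquad\omega_j\ge\frac{e^{-5}}{p\log p}\quad\text{for all }j.$$

The proof, in section A, is a variational argument of the kind used for the Gaussian Minkowski problem (Huang et al., 2021). The total cost is thus at most $(1+o(1))p\log p$, whatever the inputs are.

We build $W$ one row at a time, revealing one new coordinate of the outputs for each row. Sequential constructions for perceptrons go back to Kim & Roche (1998). Here each vector $W^\top u_j$ performs a random walk, which we steer towards $F_j$ with the entropy-optimal drift of Föllmer (1985); see also Lehec (2013). We adjust the covariance of the steps, in the spirit of Eldan (2013), so that each row of $d$ weights supplies $d/2$ nats. This explains the threshold $dm/2=p\log p$.

This accounting shows only that the walks finish in *some* direction. A fixed-point argument then finds a positive semidefinite $A$ such that they finish on the whole range of $A$ (section B). It plays the role of the normalisation of Forster (2002), but it also balances the cost of separating nearby inputs. Section C analyses the walks.

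The remaining error is removed with a reserved block of coordinates, a device also used by Barnfield et al. (2026). Since $A$ may be singular, it may merge some inputs. General position is exactly what allows us to break the resulting ties (section D).

## 4 CONCLUDING PERSPECTIVES

The value $\alpha_c=1/2$ was found in a Gaussian model. We have shown that it is the exact worst-case capacity over all inputs in general position. The rate of half a nat per weight is therefore available to a linear layer on top of any such representation.

Like Cover's theorem, the result concerns existence. It gives no uniform margin, since inputs may be arbitrarily close, and we do not claim that the fixed point can be computed efficiently. We also do not determine where in $[1/2,1]$ the threshold of a given embedding lies.

## A GEOMETRY OF THE DECOUPLED CONSTRAINTS

Put $L=\log p$ and $\rho=p/d\ge p^c$. By ignoring surplus output coordinates, we may assume $m=\lceil(2+\varepsilon)\rho L\rceil$. Throughout sections A–D,
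$$\beta=\frac{\min(\varepsilon,c,1)}{200},\quad k=\lceil6/\beta\rceil,\quad n=\lfloor(2+\varepsilon/2)\rho L\rfloor,$$
$$\sigma=p^{-\beta},\quad\Lambda=p^{2\beta},\quad\kappa=\rho/L,\quad\eta=(\Lambda L)^{-2},\quad\theta=\Lambda/\sqrt\kappa.$$
We take $d$ large. Constants $C$, and those in $O(\cdot)$, depend only on $\varepsilon$ and $c$. No estimate depends on the inputs. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^d$.

### A.1 Choosing the polyhedron (proof of Lemma 1)

Maximise
$$t\longmapsto\log\gamma(B_t)-\frac1p\sum_je^{t_j/L}.$$
By Prékopa's theorem this function is strictly concave where it is finite. At $t=(L,\dots,L)$ it exceeds $-\log2-e>-4$. Wherever it is at least $-4$, we have $\gamma(B_t)\ge e^{-4}$ and $-3\le t_j\le L\log(4p)$. Hence it has a unique maximiser. The maximiser is continuous in $v$, since $\gamma(B_t)$ is jointly continuous in $(v,t)$.

No two normals are parallel, so $\partial\gamma(B_t)/\partial t_j=\omega_j$. Stationarity gives $\omega_j=\gamma(B_t)e^{t_j/L}/(pL)\ge e^{-5}/(pL)$. ∎

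### A.2 The shape of a facet

Let $\mu_j$ be the probability measure on $F_j$ with density proportional to $e^{-|x|^2/2}$. Let $b_j$ be its mean and $S_j$ its covariance. Both are continuous in $v$. We have $S_jv_j=0$, and $S_j\preceq I$ by the Brascamp–Lieb variance inequality.

Gaussians maximise entropy at given mean and covariance. Applying this in the hyperplane of $F_j$ gives
$$|b_j|^2+\sum_\lambda(\lambda-1-\log\lambda)\le2\log(1/\omega_j)\le4L,$$
where $\lambda$ runs over the eigenvalues of $S_j$ on $v_j^\perp$. Consequently
$$|t_j|\le|b_j|\le2\sqrt L,\qquad S_j\succeq p^{-5}(I-v_jv_j^\top),\qquad\sum_\lambda(1-\lambda)^2\le8L.\tag{3}$$
Moreover, at most $k$ eigenvalues of $S_j$ are at most $\sigma$, counting the zero eigenvalue. It follows that
$$\operatorname{tr}\varphi(S_j)\le k+8\sigma L\le k+1,\qquad\text{where }\ \varphi(\lambda)=\frac{\sigma^2(1-\lambda)^2}{\lambda+\sigma^2}.\tag{4}$$

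Define the gaps $\Delta_{jl}=t_l-\langle b_j,v_l\rangle$. Under $\mu_j$, the variable $t_l-\langle x,v_l\rangle$ is nonnegative and log-concave, so its standard deviation is at most its mean. Thus
$$\Delta_{jj}=0,\qquad\Delta_{jl}\ge|S_j^{1/2}v_l|.\tag{5}$$

Let $\chi$ equal $1$ on $[0,\sigma^2]$, equal $0$ on $[2\sigma^2,\infty)$, and be linear in between. The matrix $T_j=\chi(S_j)$ selects the thin directions of the facet, and has rank at most $k$. For $l\ne j$ we have $\Delta_{jl}>0$, and we define $q_{jl}$ by the first relation in
$$(I-T_j)v_l=\Delta_{jl}\,q_{jl},\qquad|q_{jl}|\le1/\sigma.\tag{6}$$
The bound follows from (5) and $(I-T_j)^2\preceq S_j/\sigma^2$.

### A.3 A smooth substitute for each facet

The tuples $(v_j,t_j,b_j,S_j,q_{jl})_{j,l}$ obtained above form a bounded set. We call any element of its closure a *design*. In a design, some $v_j$ may be parallel. Relations (3)–(6), the rank bound on $T_j$, and $\gamma(B_t)\ge e^{-4}$ all pass to the closure.

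In every design,
$$\Delta_{jl}>0\quad\text{unless }v_l=v_j.\tag{7}$$
For $v_l\ne\pm v_j$ this follows from (3) and (5). For $v_l=-v_j$, the gap $t_j+t_l$ is the width of a slab containing $B_t$, so it is positive.

Put $t'=(1+3\beta)t$ and $b_j'=(1+3\beta)b_j$. Define $f_j:\mathbb R^d\to(0,1]$ by
$$\frac1{f_j(y)}=1+\sum_{l\ne j}\exp\Big\{\frac{5L}\beta\big(\langle y-b'_j,q_{jl}\rangle-1-\beta\big)\Big\}+\mathbb E\Big[\mathbf 1_{|T_jg|\le L}\exp\Big\{\frac{L^3}\sigma\langle T_jg,y-b'_j\rangle\Big\}\Big].\tag{8}$$
The right side has the form $\int e^{\langle a,y\rangle}\nu_j(da)$, where $\nu_j$ is a finite positive measure that depends weakly continuously on the design. Set
$$\|w\|_j=\sup_{a\in\operatorname{supp}\nu_j}|\langle a,w\rangle|.$$

**Lemma 2.** *For every design and every $j$:*

*(a) $|a|\le\Lambda$ on the support of $\nu_j$, and $\mathbb E\|g\|_j\le\Lambda$.*

*(b) $\mathbb Ef_j(g)\ge p^{-1-10\beta}$.*

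*(c) If $f_j(y)\ge p^{-5}$, there is $y^*$ with $|y-y^*|\le\sigma/L$ such that $\langle y^*,v_j\rangle=t'_j$ and $\langle y^*,v_l\rangle\le t'_l-\beta\Delta_{jl}$ for all $l$.*

*Proof.* (a) The support consists of at most $p$ points of norm at most $5L/(\beta\sigma)$, and a subset of a ball of radius $L^4/\sigma$ in a subspace of dimension at most $k$. Both bounds follow.

(b) By continuity, we may assume the $v_l$ are pairwise non-parallel. Let $V\subset v_j^\perp$ be spanned by the eigenvectors of $S_j$ with eigenvalue in $(0,2\sigma^2)$. For $x\sim\mu_j$, the vector $\zeta=S_j^{-1/2}P_V(x-b_j)$ is isotropic and log-concave in dimension at most $k$. Its density on the ball of radius $1/9$ is bounded below in terms of $k$ (Lovász & Vempala, 2007, Theorem 5.14). Hence $|\zeta|\le1/(2L^3)$ with probability $p^{-o(1)}$.

On this event $T_j(x-b_j)=T_jS_j^{1/2}\zeta$, so (5) gives
$$|T_j(x-b_j)|\le\sigma/L^3,\qquad|\langle T_j(x-b_j),v_l\rangle|\le\Delta_{jl}/L^3.$$
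Since $\langle x-b_j,v_l\rangle\le\Delta_{jl}$, we get $\langle x-b_j,q_{jl}\rangle\le1+L^{-3}$.

Let $G$ consist of the points $x+sv_j$ with $x$ in this event and $|s|\le\sigma/L^3$. By Lemma 1 and (3), $\gamma(G)\ge p^{-1-\beta-o(1)}$. Note that $q_{jl}\perp v_j$. On $G+3\beta b_j$, the sum in (8) is therefore $o(1)$ and the last term is at most $e^2$, so $f_j\ge1/9$ there.

Among sets of given Gaussian measure, half-spaces lose the most measure under a translation, by the Neyman–Pearson lemma. Since $|3\beta b_j|\le6\beta\sqrt L$,
$$\log\gamma(G+3\beta b_j)\ge-\tfrac12\big(\sqrt{2(1+\beta)}+6\beta+o(1)\big)^2L\ge-(1+9.8\beta)L.$$
This proves (b).

(c) Every term of (8) is at most $p^5$. Hence $\langle y-b_j',q_{jl}\rangle\le1+2\beta$ for $l\neq j$. With $z=T_j(y-b'_j)$, the last term is at least $\frac1{10}\exp(L^3|z|/\sigma)$, so $|z|\le\sigma/L$. Take $y^*=y-z=b'_j+(I-T_j)(y-b'_j)$. By (6), for $l\ne j$,
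$$\langle y^*,v_l\rangle\le t'_l-(1+3\beta)\Delta_{jl}+(1+2\beta)\Delta_{jl}.$$
Finally, $(I-T_j)v_j=0$ gives $\langle y^*,v_j\rangle=t'_j$. ∎

## B BALANCING THE LOAD

### B.1 The ideal walks

Fix a design. For $R\succeq0$, write $y=x+R^{1/2}g$ and define
$$h_j(x,R)=\mathbb Ef_j(y),\qquad\pi_j(a\,|\,x,R)=\frac{\mathbb E[f_j(y)^2e^{\langle a,y\rangle}]}{h_j(x,R)}.$$
Then $\pi_j$ is a probability density with respect to $\nu_j$. The drift and the load of fact $j$ are
$$s_j(x,R)=\nabla_x\log h_j=-\int a\,\pi_j\,d\nu_j,\qquad M_j(x,R)=s_js_j^\top+\eta\int aa^\top\pi_j\,d\nu_j.$$
The small second term in $M_j$ is used in section C. We also reserve capacity for the thin directions, through the matrix
$$N=\frac{\beta L}{k+1}\sum_j\varphi(S_j),\qquad\operatorname{tr}N\le\beta pL.$$

Start from $R_0=I$ and $X_j(0)=0$. For $0\le r<n$, define the deterministic matrices
$$J_r=\sum_j\mathbb EM_j(X_j(r),R_r),\qquad\Gamma_r=\big[(1+\beta)J_r+N+\kappa R_r^{-1}\big]^{-1},\qquad R_{r+1}=R_r-\Gamma_r.\tag{9}$$
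Since $\Gamma_r\preceq R_r/\kappa$, we have $0\prec R_{r+1}\preceq I$. Given $X_j(r)=x$, let $X_j(r+1)=x+\xi$, where $\xi$ has density
$$h_j(x+\xi,R_{r+1})/h_j(x,R_r)\quad\text{with respect to }\mathcal N(0,\Gamma_r).\tag{10}$$
Gaussian integration by parts gives $\mathbb E\xi=\Gamma_rs_j(x,R_r)$. By induction and dominated convergence, all matrices in (9) are continuous functions of the design.

**Lemma 3 (Half a nat per weight).** *For every design, $\lambda_{\min}(R_n)\le e^{-\varepsilon L^2/4}$.*

*Proof.* A law with mean $\Gamma_rs$ has relative entropy at least $\frac12s^\top\Gamma_rs$ with respect to $\mathcal N(0,\Gamma_r)$. The densities (10) telescope, so along the walk $X_j$,
$$\sum_{r<n}\mathbb E\,s_j^\top\Gamma_rs_j\le2\,\mathbb E\log\frac{h_j(X_j(n),R_n)}{h_j(0,I)}\le2(1+10\beta)L,$$
by $h_j\le1$ and Lemma 2(b). The second term of the loads contributes at most $p\,n\,\eta\Lambda^2/\kappa=O(p)$ to $\sum_r\operatorname{tr}(\Gamma_rJ_r)$. Also,
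$$\sum_r\operatorname{tr}(\Gamma_rN)\le\operatorname{tr}N,\qquad\operatorname{tr}(\Gamma_rR_r^{-1})\le\log\det R_r-\log\det R_{r+1}.$$
Summing $\operatorname{tr}(\Gamma_r\Gamma_r^{-1})=d$ over $r$ therefore gives
$$nd\le(2+24\beta)pL+O(p)-\kappa\log\det R_n.$$
Since $nd\ge(2+\varepsilon/2)pL-d$, we obtain $-\log\det R_n\ge\varepsilon pL/(4\kappa)=\varepsilon dL^2/4$. ∎

### B.2 Choosing the coordinates

**Lemma 4 (Fixed point).** *For inputs in general position, there are a design and a nonzero matrix $A\succeq0$ with the following properties. Write $E$ for the range of $A$, and $P$ for the orthogonal projection onto $E$.*

*(a) If $Ae_j\ne0$, then $v_j=Ae_j/|Ae_j|$.*

*(b) $R_nP=\lambda P$ for some $\lambda\le e^{-\varepsilon L^2/4}$.*

*(c) Let $V_j\subset E$ be the spectral subspace of $PS_jP|_E$ for the interval $[0,\sigma^2]$, with projection $P_j$. Then $\dim V_j\le C$ and $\sum_jP_j\preceq C\rho P$.*

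*(d) $\dim E\ge d/C$.*

*Proof.* For $0<\delta<1/d$, let $\mathcal K_\delta=\{A=A^\top:A\succeq\delta I,\ \operatorname{tr}A=1\}$. Each $A\in\mathcal K_\delta$ gives pairwise non-parallel vectors $v_j=Ae_j/|Ae_j|$. These give a design and a matrix $R_n(A)$, both continuous in $A$.

By Brouwer's theorem, the map sending $A$ to the Euclidean projection of $A-R_n(A)$ onto $\mathcal K_\delta$ has a fixed point $A_\delta$. This point minimises the linear function $A\mapsto\operatorname{tr}(AR_n(A_\delta))$ on $\mathcal K_\delta$. Hence the range of $A_\delta-\delta I$ lies in the lowest eigenspace of $R_n(A_\delta)$.

Keeping $p$ and $d$ fixed, let $\delta\to0$ along a sequence on which $A_\delta$ and its design converge. The limit $A$ has trace one and satisfies (a). Continuity and Lemma 3 give (b).

By (b) and (9),
$$\tfrac12P\preceq I-R_n=\sum_r\Gamma_r\preceq n(N+\kappa I)^{-1}.$$
This implies $P(N+\kappa I)P\preceq2nP$, so $\sum_jP\varphi(S_j)P\preceq C\rho P$.

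The function $\varphi$ is an affine function plus a positive multiple of $(\lambda+\sigma^2)^{-1}$. For a positive definite matrix, the inverse of a compression is at most the compression of the inverse. Therefore $\varphi(PS_jP|_E)\preceq P\varphi(S_j)P|_E$. Since $\varphi\ge0$, and $\varphi\ge1/3$ on $[0,\sigma^2]$, we get $P_j\preceq3P\varphi(S_j)P$. Together with (4), this proves (c).

Fewer than $d$ inputs lie in $\ker A$, and every other input has $v_j\in V_j$. Taking traces in (c) gives $p-d\le C\rho\dim E$, which is (d). ∎

We fix this design from now on. It depends only on the inputs.

## C CONSTRUCTING THE WEIGHTS ROW BY ROW

Split each output as $u_j=(u_j',u_j'')\in\mathbb R^n\times\mathbb R^{m-n}$.

**Lemma 5.** *With probability $1-o(1)$, there is $W_1\in\mathbb R^{n\times d}$ such that $h_j(W_1^\top u'_j,R_n)\ge p^{-4}$ for every $j$.*

We use two inequalities for symmetric $d\times d$ matrices (Tropp, 2012).

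- For fixed $D_j$ and independent standard Gaussians $z_j$, the norm of $\sum_jz_jD_j$ exceeds $x$ with probability at most $2d\exp(-x^2/(2\|\sum_jD_j^2\|))$. After a linear change of variables, the same bound holds for centred Gaussian $z$ with covariance at most $I$.
- A sum of $n$ martingale differences of norm at most $b$ has norm above $x$ with probability at most $2d\exp(-x^2/(8nb^2))$.

### C.1 The construction

Start from $x_j(0)=0$. At step $r$, let $z_j$ be coordinate $r+1$ of $u_j$, and write $s_j=s_j(x_j(r),R_r)$. Declare *failure* unless
$$\sum_js_js_j^\top\preceq\Gamma_r^{-1}.\tag{11}$$
Otherwise, choose the next row of $W_1$ to be
$$w=\Gamma_r\sum_jz_js_j+\tilde w,\qquad\tilde w\sim\mathcal N\Big(0,\ \Gamma_r-\Gamma_r\sum_js_js_j^\top\,\Gamma_r\Big),$$
with $\tilde w$ independent of $z$ given the past. Set $x_j(r+1)=x_j(r)+z_jw$. If there is no failure, then $x_j(n)=W_1^\top u'_j$.

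Given the past, $(z,w)$ is centred and jointly Gaussian, with $w\sim\mathcal N(0,\Gamma_r)$ and $\mathbb Ez_jw=\Gamma_rs_j$. By Lemma 2(a) and $\Gamma_r\preceq I/\kappa$,
$$\mathbb P\big(\|w\|_j>(1+x)\theta\big)\le e^{-x^2/2}\quad(x\ge0),\qquad\|\Gamma_rs_j\|_j\le\theta^2.\tag{12}$$

### C.2 Comparing one step with the ideal walk

Fix $j$. Call a positive function $\psi$ *tame* if its directional derivatives satisfy
$$|\partial_w^i\psi|\le C\|w\|_j^i\,\psi\qquad\text{for }i=1,2,3\text{ and all }w.$$
Then $|\log(\psi(x+w)/\psi(x))|\le C\|w\|_j$.

The functions $e^{\langle a,\cdot\rangle}$ with $a\in\operatorname{supp}\nu_j$ are tame. Translations and positive mixtures preserve the constant, and a product or a reciprocal changes it by a bounded amount. So $h_j(\cdot,R)$, its reciprocal, and $\pi_j(a\,|\,\cdot,R)$ are tame, uniformly in $a$ and $R$.

Let $x=x_j(r)$ and let $\psi$ be tame. Both the actual step $\xi=z_jw$ and the ideal step (10) satisfy
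$$\mathbb E\psi(x+\xi)=\psi(x)+\langle\nabla\psi(x),\Gamma_rs_j\rangle+\tfrac12\operatorname{tr}\big(\Gamma_r\nabla^2\psi(x)\big)+O(\theta^3)\psi(x).\tag{13}$$
Indeed, both steps have mean $\Gamma_rs_j$. The Taylor remainder is at most $C\|\xi\|_j^3e^{C\|\xi\|_j}\psi(x)$, which has expectation $O(\theta^3)\psi(x)$ by (12).

It remains to compare the quadratic terms. For the actual step, $\mathbb E\xi\xi^\top=\Gamma_r+2(\Gamma_rs_j)(\Gamma_rs_j)^\top$, and the extra term contributes $O(\theta^4)\psi(x)$. For the ideal step, the density (10) is $1+O((\theta+\|\xi\|_j)e^{C\|\xi\|_j})$, which changes the quadratic term by $O(\theta^3)\psi(x)$. This proves (13).

The two middle terms on the right of (13) are $O(\theta^2)\psi(x)$.

### C.3 The construction does not fail

Fix a time $\tau<n$. For $r\le\tau$, define
$$K_j^r(x;a,a')=\mathbb E\big[\pi_j(a\,|\,X_j(\tau),R_\tau)\,\pi_j(a'\,|\,X_j(\tau),R_\tau)\ \big|\ X_j(r)=x\big].$$
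The densities (10) telescope. So $K_j^r$ is a Gaussian convolution of $h_j(\cdot,R_\tau)\pi_j(a|\cdot,R_\tau)\pi_j(a'|\cdot,R_\tau)$, divided by $h_j(x,R_r)$. It is therefore tame, uniformly in $r,\tau,a,a'$. It is also the expectation of $K_j^{r+1}$ after one ideal step, so (13) gives $K_j^r=(1+O(\theta^2))K_j^{r+1}$.

With $Z=(J_\tau+\kappa I)^{-1/2}$, set
$$\Psi_j^r(x)=Z\Big[\iint(aa'^\top+\eta\,aa^\top)K_j^r(x;a,a')\,\nu_j(da)\,\nu_j(da')\Big]Z,\qquad Y_r=\sum_j\Psi_j^r(x_j(r)).$$
The bracket equals $\mathbb E[M_j(X_j(\tau),R_\tau)\mid X_j(r)=x]$. Hence
$$0\preceq\Psi_j^r\preceq2\theta^2I,\qquad Y_0=ZJ_\tau Z\preceq I,\qquad Y_\tau=Z\sum_jM_j(x_j(\tau),R_\tau)\,Z.$$

The term containing $\eta$ provides the following property.

> (∗) If $K_j^r$ is replaced in this definition by a symmetric kernel of absolute value at most $\delta K_j^r$, the resulting matrix lies between $\pm2\delta\eta^{-1}\Psi_j^r$.

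To see this, test against a vector $y$ and use $2|\langle a,y\rangle\langle a',y\rangle|\le\langle a,y\rangle^2+\langle a',y\rangle^2$. Then use that the bracket dominates $\eta\iint aa^\top K_j^r$.

Stop the process $Y_r$ when the construction fails or when $\|Y_r-Y_0\|>\beta$. Consider a step before stopping, so that $\|Y_r\|\le2$. Applying (13) to $K_j^{r+1}$, and then (∗), gives
$$\big\|\mathbb E[Y_{r+1}-Y_r\mid\text{past}]\big\|\le C\theta^3/\eta.\tag{14}$$

Next we bound the increment itself. Except with conditional probability $e^{-L^2/C}$, we have $|z_j|\le L$ and $\|w\|_j\le L\theta$ for all $j$. First-order Taylor expansion and (∗) then give
$$\Big\|Y_{r+1}-Y_r-\sum_jz_jD_j\Big\|\le CL^4\theta^2/\eta,\qquad D_j=\partial_w\Psi_j^{r+1}(x_j(r)),$$
and $\pm D_j\preceq CL\theta\eta^{-1}\Psi_j^r(x_j(r))$. In general, $\pm D\preceq\Psi$ implies $D^2\preceq\|\Psi\|\Psi$. Therefore
$$\Big\|\sum_jD_j^2\Big\|\le CL^2\theta^4/\eta^2.$$

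Now condition also on $w$, which fixes the $D_j$. The vector $z$ is Gaussian with covariance at most $I$, and $z_j$ has mean $\langle s_j,w\rangle$. Since $|\langle s_j,w\rangle|\le\|w\|_j\le L\theta$, the means contribute at most $CL^2\theta^2/\eta$ to the norm of $\sum_jz_jD_j$. The Gaussian matrix inequality gives the same bound for the centred part. Altogether,
$$\|Y_{r+1}-Y_r\|\le CL^4\theta^2/\eta\tag{15}$$
except with conditional probability $e^{-L^2/C}$.

The increments always have norm at most $4p\theta^2$. Truncating them at the level (15) therefore preserves (14). By the martingale inequality and a union bound, with probability $1-e^{-L^2/C}$ the stopped processes satisfy
$$\|Y_r-Y_0\|\le\frac C\eta\big(n\theta^3+L^5\sqrt n\,\theta^2\big)\le\frac{p^{10\beta+o(1)}}{\sqrt\rho}=o(1)\qquad\text{for all }r\le\tau<n.$$
On this event, no process is stopped by its deviation. If the construction reaches time $\tau$, then
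$$\sum_js_js_j^\top\preceq\sum_jM_j(x_j(\tau),R_\tau)\preceq J_\tau+\beta(J_\tau+\kappa I)\preceq\Gamma_\tau^{-1}.$$
By induction on $\tau$, (11) always holds.

### C.4 Every walk approaches its facet

After one ideal step from $x$, the expectation of $1/h_j(\cdot,R_{r+1})$ is exactly $1/h_j(x,R_r)$. By (13), Lemma 2(b) and $n\theta^3=o(1)$,
$$\mathbb E\Big[\frac{\mathbf 1_{\text{no failure}}}{h_j(x_j(n),R_n)}\Big]\le\frac{(1+C\theta^3)^n}{h_j(0,I)}\le p^2.$$
Markov's inequality and a union bound over $j$ complete the proof of Lemma 5. ∎

## D EXACT RETRIEVAL: PROOF OF THEOREM 1

### D.1 Interpolation in the thin directions

**Lemma 6.** *Let $V_j$ and $P_j$ be as in Lemma 4(c). Fix vectors $r_j\in V_j$ with $|r_j|\le1$, and $p$ vectors $v_{j1},\dots,v_{jp}\in E\cap V_j^\perp$ for each $j$. With probability $1-o(1)$, uniformly in these choices, there is a matrix $W_2$ with rows in $E$ such that*
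$$P_jW_2^\top u_j''=r_j,\qquad|\langle W_2^\top u''_j,v_{jl}\rangle|\le C\sqrt L\,|v_{jl}|\qquad\text{for all }j,l.$$

*Proof.* In this proof write $u_j$ for $u''_j$, and put $n'=m-n\ge\varepsilon\rho L/2$. Define $\mathcal A_u(W)=(P_jW^\top u_j)_j\in\bigoplus_jV_j$ and $H_u=\mathcal A_u\mathcal A_u^*$. Then $\mathbb EH_u=n'I$.

*Invertibility.* We show that $x:=\mathbb E\|H_u-n'I\|=o(n')$. Let $a,b$ be independent copies of $u$. The families $(a\pm b)/\sqrt2$ are again independent copies, so Jensen's inequality gives
$$x\le\mathbb E\|H_{(a+b)/\sqrt2}-H_{(a-b)/\sqrt2}\|\le2\,\mathbb E\|X\|,\qquad X=\mathcal A_a\mathcal A_b^*.$$
Given $b$, the matrix $X$ is centred Gaussian, has size $O(p)$, and has independent block rows.

We use the intrinsic freeness bound of Bandeira et al. (2023): a centred Gaussian matrix of size $O(p)$ satisfies
$$\mathbb E\|X\|\le C\big(\mathsf s+\mathsf v\,L^{3/2}\big).$$
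Here $\mathsf s^2=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$, and $\mathsf v^2$ is the operator norm of the covariance matrix of the entries.

The matrix $\mathbb E_aXX^\top$ is block diagonal, with blocks $\sum_l|b_l|^2P_jP_lP_j$. For $y\in\bigoplus_lV_l$,
$$\mathbb E_a|Xy|^2=\sum_j\|(\mathcal A_b^*y)P_j\|_F^2\le C\rho\,\langle y,H_by\rangle.$$
Since $|b_l|^2\le\|H_b\|$ whenever $V_l\ne0$, we get $\mathsf s^2\le C\rho\|H_b\|$.

For a unit vector $z$, we have $(\mathcal A_b^*y)z=\sum_lb_l\langle y_l,z\rangle$. Its norm is at most $|y|\,\|G_z\|$, where $G_z$ has columns $|P_lz|\,b_l$. The block rows of $X$ are independent and have bounded height. Hence $\mathsf v\le C\max_z\|G_z\|$, where $z$ runs over fixed orthonormal bases of the $V_j$. Each $\|G_z\|$ is a $1$-Lipschitz function of $b$ with mean at most $\sqrt{n'}+\sqrt{C\rho}$. So $\mathbb E\mathsf v\le C\sqrt{n'}$.

Combining these bounds,
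$$x\le C\sqrt{\rho(n'+x)}+C\sqrt{n'}\,L^{3/2}.$$
Thus $x=o(n')$, and $H_u\succeq(n'/2)I$ with high probability.

*Effect on other directions.* Take $W_2=\mathcal A_u^*H_u^{-1}r$, which satisfies the equalities. Multiply the $u_i$ by independent random signs $\epsilon_i$. This preserves their law, and it changes $W_2$ into $\mathcal A_u^*H_u^{-1}(\epsilon_ir_i)_i$. For $v=v_{jl}$, the quantity to be bounded becomes
$$\Big|\sum_i\epsilon_i\langle y_i,r_i\rangle\Big|,\qquad y=H_u^{-1}\mathcal A_u(u_jv^\top).$$
With high probability, $\langle u_i,u_j\rangle^2\le Cn'L$ for all $i\ne j$. Since $P_jv=0$,
$$|y|^2\le\frac4{n'^2}\sum_{i\ne j}\langle u_i,u_j\rangle^2|P_iv|^2\le\frac{C\rho L}{n'}|v|^2\le C|v|^2.$$
Hoeffding's inequality in the signs and a union bound over $(j,l)$ finish the proof. ∎

### D.2 A solution up to ties

Call $j$ *visible* if $Ae_j\ne0$. Take $W_1$ from Lemma 5, and put $x_j=W_1^\top u'_j$.

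Since $h_j(x_j,R_n)\ge p^{-4}$ and $f_j\le1$, there is a vector $z$ with $|z|\le p$ and $f_j(x_j+R_n^{1/2}z)\ge p^{-5}$. By Lemma 4(b), $|PR_n^{1/2}z|\le\sigma/L$. Lemma 2(c) therefore supplies $y_j^*$ with
$$|P(y_j^*-x_j)|\le2\sigma/L,\qquad\langle y_j^*,v_j\rangle=t'_j,\qquad\langle y_j^*,v_l\rangle\le t'_l-\beta\Delta_{jl}.$$
For each invisible $j$, replace $y^*_j$ by $y_j^*-\delta v_j$. Here $\delta>0$ is smaller than $\sigma/L$, and smaller than $\beta/4$ times every positive gap.

Condition on the first block of coordinates and on $W_1$. Put $r'_j=P(y_j^*-x_j)$, so $|r'_j|\le3\sigma/L$. Apply Lemma 6, after rescaling, to the vectors $P_jr'_j$ and to $v_{jl}=(P-P_j)v_l$. Set
$$\hat x_j=Px_j+W_2^\top u''_j.$$
The error $\hat x_j-Py_j^*=W_2^\top u_j''-r'_j$ is orthogonal to $V_j$. If $l$ is visible, then $v_l\in E$, and
$$|\langle\hat x_j-y_j^*,v_l\rangle|\le\frac{C\sigma}{\sqrt L}|(P-P_j)v_l|\le\frac C{\sqrt L}|S_j^{1/2}v_l|\le\frac C{\sqrt L}\Delta_{jl}.$$
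The second inequality uses the definition of $V_j$, and the third is (5).

Thus, for visible $l$, we have $\langle\hat x_l,v_l\rangle=t_l'$, and $\langle\hat x_j,v_l\rangle\le t'_l$ for every $j$. By (7) and the shift by $\delta$, equality is possible only if $j$ is visible and $v_j=v_l$.

Let $W_0$ be obtained by stacking $W_1A$ and $W_2A$, so that $u_j^\top W_0e_l=\langle\hat x_j,Ae_l\rangle$. Group the visible indices into *classes* according to the value of $v_j$. Then $W_0$ satisfies all inequalities (1) weakly. A tie occurs only when $l$ is invisible, or when $j$ and $l$ belong to the same class.

### D.3 Breaking the ties

Put $D=\dim E$, so $D\ge d/C$ by Lemma 4(d). Let $\mathcal S$ consist of the invisible indices and the $\lfloor D/2\rfloor$ largest classes. The corresponding inputs lie in a subspace of dimension at most $(d-D)+\lfloor D/2\rfloor<d$. By general position they are linearly independent, and $|\mathcal S|\le d-D/2$.

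Every remaining class therefore has at most $K=\lceil d/\lfloor D/2\rfloor\rceil=O(1)$ members. Let $\bar e_l$ be the image of $e_l$ in the quotient of $\mathbb R^d$ by $\operatorname{span}\{e_i:i\in\mathcal S\}$. This quotient has dimension $d'=d-|\mathcal S|\ge D/2$, and any $d'$ of the remaining $\bar e_l$ are linearly independent.

We claim that the tensors $u_j\otimes\bar e_l$, with $j,l$ in the same remaining class, are almost surely linearly independent. Independence is the non-vanishing of a polynomial in the outputs, so one choice of outputs suffices to prove it.

Pack the remaining classes into $O(p/d')=O(\rho)$ groups, each containing at most $d'$ indices. Give each group its own $K$ coordinates of $\mathbb R^m$. This is possible because $m\ge\rho L$. For the $i$-th member $j$ of a class, let $u_j$ be the $i$-th coordinate vector of its group. The tensors supported on any one coordinate then involve distinct vectors $\bar e_l$ from one group. They are independent, which proves the claim.

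It follows that there is $W'$ with $W'e_i=0$ for $i\in\mathcal S$, and
$$u_j^\top W'e_l=\mathbf 1_{j=l}\quad\text{within every remaining class.}$$
For small $\delta_1>0$, the matrix $W_0+\delta_1W'$ satisfies (1) strictly for $l\notin\mathcal S$, and weakly for $l\in\mathcal S$.

Finally, linear independence gives $W''$ with $W''e_l=u_l$ for all $l\in\mathcal S$. Since $m\ge p^c$, with high probability $|u_l|^2>\langle u_j,u_l\rangle$ for all $j\ne l$. For small enough $\delta_2>0$, the matrix
$$W=W_0+\delta_1W'+\delta_2W''$$
satisfies every inequality in (1) strictly. This proves Theorem 1. ∎

## E ABOUT THE LIMITS OF THE THEOREM

**No input set in general position exceeds $\alpha=1$.** Let $m=d$ and $\alpha>1$. Forster (2002) showed that vectors in general position can be transformed, by an invertible linear map and positive rescalings, into unit vectors with $\sum_lv_lv_l^\top=\rho I$. Put $z_l=\rho^{-1}\sum_j\langle v_j,v_l\rangle u_j$. Then
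$$\sum_l(u_l-z_l)v_l^\top=0,\qquad z_l\sim\mathcal N(0,I_d/\rho).\tag{16}$$
With high probability, $|z_l|^2=(1+o(1))L/\alpha$ for all $l$.

By the ε-net theorem (Haussler & Welzl, 1987), with high probability the outputs meet every half-space of Gaussian measure at least $CdL/p=p^{-1/2+o(1)}$. Their convex hull then contains the centred ball of radius $(1-o(1))\sqrt L$, so every $z_l$ is an interior point.

A solution $W$ for the inputs $v_l$ has $Wv_l\ne0$, and $u_l$ maximises $\langle\cdot,Wv_l\rangle$ on the hull. Hence $\langle u_l-z_l,Wv_l\rangle>0$ for every $l$. Summing over $l$ contradicts (16). This completes the proof of Corollary 1. ∎

**General position cannot be dropped.** Consider the $p$ inputs $a_i+b_r$, with $i\le p/2$ and $r\in\{1,2\}$, and outputs $u_{ir}$. Adding the two constraints that compare $u_{i1}$ with $u_{i2}$ gives
$$\langle u_{i1}-u_{i2},\,W(b_1-b_2)\rangle>0\quad\text{for all }i\le p/2.$$
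So $p/2$ independent Gaussian vectors in $\mathbb R^m$ must lie in one open half-space through the origin. By Cover (1965), the probability of this tends to zero when $m\to\infty$ and $p\ge(4+\varepsilon)m$.
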